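# When approximate likelihood ratio tests of independence are valid in mixed-type multivariate response regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximate likelihood ratio test of Ekvall and Molstad for zeros in the latent covariance matrix of a regression with normal, Poisson, and Bernoulli responses. The test rests on an inconsistent penalized quasi-likelihood estimator. We show that it nevertheless has the usual chi-square limit for certain zero patterns, which we describe by three conditions on a graph. Under these conditions the limit holds when the statistic is computed near a regular solution of the population estimating equations, solved separately for each component of the graph. For intercept-only models and unsaturated designs the conditions are also necessary: if one fails, there are null parameters at which the asymptotic size exceeds the nominal level. That size is one, except in a single case for which we derive the limiting distribution. The results assume independent and identically distributed observations, bounded predictors, and a fixed number of responses.

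## 1 Introduction

Studies that record outcomes of several types often ask which outcomes are independent. An example is whether somatic mutations, which are binary, are associated with gene expression, which is continuous. Ekvall and Molstad (2022) address such questions with a model in which the responses follow generalized linear models given a latent vector

$$W\sim \mathrm N_r(B^\top x,\Sigma).$$

Independence hypotheses then specify zeros in $\Sigma$. They are tested by treating a Gaussian working likelihood, of the kind used in penalized quasi-likelihood (PQL; Schall, 1991; Breslow and Clayton, 1993), as if it were the likelihood. The resulting statistic $T_n$ is compared with a chi-square distribution.

There is reason to doubt this comparison. Each latent variable is measured by one response, so the approximation does not improve with the sample size, and PQL is biased in such settings (Breslow and Lin, 1995). Likelihood ratios from misspecified models generally have weighted chi-square limits (Foutz and Srivastava, 1977; Kent, 1982), and they diverge if the bias moves the tested parameter. Yet the rejection rates simulated by Ekvall and Molstad approach the nominal level. We therefore ask: for which zero patterns is the chi-square limit exactly right?

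The answer depends on how the response types are placed in the pattern.

**Example 1.** Suppose there are no predictors. The hypothesis that any number of Poisson responses are mutually independent passes our criterion. The hypothesis that two of three Poisson responses are independent fails it, and there are null parameters at which it is rejected with probability tending to one. Adding a continuous predictor makes the first hypothesis fail as well. In contrast, independence between a block of normal responses and a block of Bernoulli responses passes with or without predictors.

The positive result, Theorem 3.1, has a simple source. The equations that estimate $\Sigma$ force the variance of the working score for the intercepts to equal its working information. Thus the biased estimate restores an identity on which Wilks' theorem depends. The converse, Theorem 3.2, comes from expanding the estimating equations when the discrete responses are rarely nonzero.

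Existing large-sample theory for PQL obtains consistency by letting cluster sizes grow (Vonesh et al., 2002; Ning et al., 2024). The latter paper derives limiting distributions for fixed and random effects, but does not treat inference on the covariance matrix. Tests based on PQL working responses are implemented in the GLIMMIX procedure (SAS Institute), and Chen et al. (2019) propose one for variance components and examine its size by simulation. We know of no earlier characterization of when such a test is valid while its estimator remains inconsistent. Our use of Gaussian integration by parts (Stein, 1981) to show that zeros survive misspecification follows an idea of Brillinger (1982); see also Li and Duan (1989).

## 2 Model

### 2.1 Specification

We observe $n$ independent copies of $(x,Y)$. The predictor $x\in\mathbb R^p$ is bounded, its first element is one, and $\mathbb E(xx^\top)$ is invertible. Given $x$ and $W$, the responses are independent. Those indexed by $N$ are $\mathrm N(W_j,\psi_j)$ with known $\psi_j>0$. Those indexed by $P$, which we call discrete, are Poisson or Bernoulli with mean $c_k'(W_k)$, where $c_k(w)=e^w$ or $c_k(w)=\log(1+e^w)$. Following Ekvall and Molstad, we fix $\Sigma_{kk}=1$ for Bernoulli responses.

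It is convenient to add $\psi_j$ to $\Sigma_{jj}$ and take $W_j=Y_j$ for $j\in N$. This changes neither the hypotheses nor the test. Let $\Psi$ be diagonal with entries $\psi_j$ on $N$ and zero on $P$. The parameter set $\Theta$ consists of those $\theta=(B,\Sigma)$ for which $\Sigma-\Psi$ is positive definite and the Bernoulli constraints hold. A superscript $0$ marks true values.

A hypothesis is described by a covariance graph $G$ on $\{1,\dots,r\}$ (Cox and Wermuth, 1993):

$$\Theta_G=\{\theta\in\Theta:\ \Sigma_{jk}=0\text{ whenever } j\ne k \text{ are not adjacent in }G\}.$$

We write $d\ge1$ for the number of non-edges.

### 2.2 The working likelihood

Let $\mu=B^\top x$. The working likelihood is expanded around the conditional mode $\hat w$ of $W$. We set the optional regularization constants of the algorithm to zero. Then $\hat w=\mu+\Sigma u$, where $u$ is the unique solution of

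$$\hat w_N=Y_N,\qquad u_k=Y_k-c_k'(\hat w_k),\quad k\in P. \tag{1}$$

Let $D$ be diagonal with entries zero on $N$ and $1/c_k''(\hat w_k)$ on $P$. Put $A=(\Sigma+D)^{-1}$ and $z=\hat w+Du$. Up to a term free of $\theta$, the objective of Ekvall and Molstad with expansion points computed at $\tilde\theta$ is

$$h_n(\theta\mid\tilde\theta)=\sum_{i=1}^n\left\{\log\det(\Sigma+\tilde D_i)+(\tilde z_i-\mu_i)^\top(\Sigma+\tilde D_i)^{-1}(\tilde z_i-\mu_i)\right\}.$$

A *null fit* is a point $\tilde\theta\in\Theta_G$ at which $h_n(\cdot\mid\tilde\theta)$ is stationary on $\Theta_G$. Every interior fixed point of their restricted algorithm is a null fit. The statistic is

$$T_n(\tilde\theta)=h_n(\tilde\theta\mid\tilde\theta)-\inf\{h_n(\theta\mid\tilde\theta):\theta\in\Theta,\ \|\theta-\tilde\theta\|\le\epsilon\}.$$

Taking $\epsilon=\infty$ gives global minimization, and a small $\epsilon$ gives local minimization.

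### 2.3 Population estimating equations

Consider a direction $\eta=(\dot B,\Delta)$ in $\Theta$, so that $\Delta$ is symmetric with zero Bernoulli diagonal entries, and write $\dot\mu=\dot B^\top x$. Since $A(z-\mu)=u$, one observation contributes

$$s(\theta)[\eta]=\dot\mu^\top u+\tfrac12\{u^\top\Delta u-\operatorname{tr}(A\Delta)\}$$

to the derivative of $-h_n(\cdot\mid\theta)/2$ at $\theta$. A *root* is a point $\theta^*\in\Theta$ with $\mathbb E s(\theta^*)=0$. Roots are the possible interior limits of the unrestricted estimator. Define

$$U=\mathbb E(uu^\top),\qquad \Lambda=U-\mathbb EA.$$

Then $\theta^*$ is a root if and only if $\mathbb E(ux^\top)=0$ and $\Lambda$ vanishes outside the Bernoulli diagonal entries.

Two Hessians matter. The working information, with expansion points held fixed, is

$$H(\eta,\eta')=\mathbb E\left\{(\dot\mu+\Delta u)^\top A(\dot\mu'+\Delta'u)-\tfrac12\operatorname{tr}(A\Delta A\Delta')\right\}. \tag{2}$$

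The second, $J(\eta,\eta')$, is minus the derivative of $\mathbb Es(\theta)[\eta]$ along $\eta'$, with the expansion points allowed to move.

A root is *regular* if $U$ and $H$ are positive definite and $J$ is nonsingular. It is *separated* if $\Sigma^*_{jk}=0$ whenever $j$ and $k$ lie in different components of $G$.

**Lemma 2.1.** *Suppose $p=1$ or all discrete responses lie in one component of $G$. Solving the estimating equations separately in each component gives a separated root. For $\theta^0$ in a nonempty open subset of $\Theta_G$ there is a regular separated root, and it has $\Sigma^*_{kk}<\Sigma^0_{kk}$ for every Poisson response.*

All proofs are in the Supplementary Materials.

## 3 Approximate likelihood ratio testing

### 3.1 Admissible graphs

The closed neighborhood of a vertex consists of the vertex and its neighbors. We call $G$ *admissible* if the following conditions hold.

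- **(G1)** Any two discrete responses in the same component have the same closed neighborhood.
- **(G2)** Any two normal neighbors of a Bernoulli response are adjacent.
- **(G3)** If $p=1$, all Bernoulli responses lie in one component. If $p>1$, all discrete responses lie in one component.

### 3.2 The null distribution

For each component $C$, let $\rho_j$, $j\in C$, be the eigenvalues of $U_{CC}^{-1}\Lambda_{CC}$ at the root, in any order. They are all zero if $C$ contains no Bernoulli response. Let $d_0$ be the number of non-edges within components.

**Theorem 3.1.** *Suppose (G1) and (G2) hold, and also (G3) if $p>1$. Let $\theta^0\in\Theta_G$ and let $\theta^*$ be a regular separated root. Then $\theta^*\in\Theta_G$, and with probability tending to one there are null fits $\tilde\theta_n$ converging in probability to $\theta^*$. For any such sequence and all small enough $\epsilon>0$,*

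$$T_n(\tilde\theta_n)\ \Rightarrow\ \chi^2_{d_0}+\sum_{\substack{j<k\text{ in different}\\ \text{components}}}\frac{\chi^2_{1,jk}}{1-\rho_j\rho_k}, \tag{3}$$

*with independent terms. In particular, if $G$ is admissible, then $T_n(\tilde\theta_n)\Rightarrow\chi^2_d$. The same conclusions hold for $\epsilon=\infty$ if the global minimizer converges in probability to $\theta^*$.*

The theorem does not require the working model to be accurate. By Lemma 2.1, it applies in cases where the estimator is inconsistent.

### 3.3 Necessity

The design is *unsaturated* if $x$ takes more than $p$ values. This holds, for example, if there is a continuous predictor.

**Theorem 3.2.**

*(a) Suppose (G1) or (G2) fails, or the design is unsaturated and (G3) fails. Then there is a family $\theta^0_\lambda\in\Theta_G$, $\lambda>0$, with the following property. Fix a compact set $\mathcal K$ of covariance matrices allowed in $\Theta$, and let $\lambda$ be small enough. For every compact $\mathcal C\subset\Theta_G$ whose covariance matrices lie in $\mathcal K$, and every $\epsilon\in(0,\infty]$, there is a $c>0$ such that, under $\theta^0_\lambda$,*

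$$\Pr\Big\{\inf_{\tilde\theta\in\mathcal C}T_n(\tilde\theta)\ge cn\Big\}\to1 .$$

*Moreover, for all small $\lambda$ there is a sequence of null fits that converges in probability and along which $T_n\to\infty$ in probability.*

*(b) Suppose $p=1$, (G1) and (G2) hold, and (G3) fails. Then there are a $\theta^0\in\Theta_G$ and a regular separated root for which every weight in (3) is at least one and some weight exceeds one.*

For intercept-only models and unsaturated designs, the two theorems cover every graph and every assignment of the three response types. Part (a) holds uniformly over $\mathcal C$, so it does not depend on which point of $\mathcal C$ the algorithm returns.

## 4 Examples

**Example 2** (Normal and Bernoulli blocks). In their breast cancer analysis, Ekvall and Molstad test whether ten mutation indicators are independent of ten expression levels, adjusting for age. The graph consists of two cliques, one of them normal, and is admissible. Under the regularity conditions of Theorem 3.1, their $\chi^2_{100}$ reference distribution is asymptotically exact.

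**Example 3** (One zero). Let $r\ge3$ and consider $\Sigma_{12}=0$. The graph is admissible in exactly two situations: responses 1 and 2 are normal and no response is Bernoulli, or one of the two is the only discrete response. Otherwise (G1) or (G2) fails, and Theorem 3.2(a) applies.

**Example 4** (Mutual independence). The empty graph is admissible if and only if there is at most one Bernoulli response when $p=1$, or at most one discrete response when $p>1$.

To see the size of the weights, let $p=1$, let all responses be Bernoulli, and let $B^0=0$ and $\Sigma^0=I$. By symmetry $(0,I)$ is a root, with $u_k=\pm u_0$, where $u_0=1/(1+e^{u_0})\approx0.401$. Then $U_{kk}\approx0.161$, $A_{kk}\approx0.194$, and $\rho_k\approx-0.204$. The root is regular, and the limit is approximately $1.043\,\chi^2_{r(r-1)/2}$. A nominal 5% test has asymptotic size about 0.055 when $r=2$ and 0.11 when $r=20$.

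## 5 Discussion

We have given a criterion that can be checked from the hypothesis and the response types before any model is fit. It separates hypotheses for which the bias of PQL leaves the null limit unchanged from those for which it can invalidate the test.

The failures may need large samples to become visible. In our constructions the nonzero mean of the score is of second or higher order in the event rate. Thus there is no conflict with the simulations of Ekvall and Molstad, although the diagonal hypothesis they consider is not admissible. We make no claim about their particular parameter values.

Lemma B.2 also describes the bias itself. With only Poisson responses, as the event rate tends to zero, roots whose covariance matrices stay in a compact set satisfy

$$2e^{\Sigma^*_{kl}}-1-\Sigma^*_{kl}\ \to\ e^{\Sigma^0_{kl}}.$$

A unit variance is therefore estimated as about $0.82$. The left side is at least $\log2$, so no such roots exist if some $\Sigma^0_{kl}<\log\log2$.

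Theorem 3.1 is local, and we have not proved that the algorithm reaches a regular root from arbitrary starting values. We have also not settled whether (G3) is necessary for saturated designs with $p>1$, nor studied power.

## Supplementary Materials

### A. Proof of Theorem 3.1

**Preliminaries.** Put

$$R=Y_N-\mu_N,\quad \Gamma=\Sigma_{PN}\Sigma_{NN}^{-1},\quad K=\Gamma\Sigma_{NP},\quad S=\Sigma_{PP}-K,\quad \nu=\exp(\mu_P+\Gamma R),$$

with the exponential taken elementwise. With $Z=D_{PP}^{-1}$, equation (1) and block inversion give

$$u_N=\Sigma_{NN}^{-1}R-\Gamma^\top u_P,\qquad u_P=Y_P-c'(\log\nu+Su_P),\qquad A_{PP}=(I+ZS)^{-1}Z. \tag{4}$$

Differentiating (1) gives

$$\mathrm du=A\{(\mathrm dY_N,0)-\mathrm d\mu-\mathrm d\Sigma\,u\},\qquad \mathrm dA=-A(\mathrm d\Sigma+\mathrm dD)A. \tag{5}$$

Hence $J(\eta,\eta')=H(\eta,\eta')-\frac12\mathbb E\operatorname{tr}(A\Delta A\,\mathrm dD[\eta'])$. In particular,

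$$J(\eta,\cdot)=H(\eta,\cdot)\quad\text{if }(A\Delta A)_{kk}=0\text{ for all }k\in P. \tag{6}$$

The following bounds are uniform on compact parameter sets. Monotonicity of $c'$ gives $u_P^\top Su_P\le u_P^\top S\{Y_P-c'(\log\nu)\}$, so $\|u_P\|=O(\|Y_P\|+\|\nu\|)$. The matrices $A$ and $AD=I-A\Sigma$ are bounded, and $|c_k'''|,|c_k''''|\le c_k''$. Thus $s$ and its first two derivatives are dominated by variables with finite moments of all orders. The same holds for the derivatives of the summands of $h_n(\cdot\mid\tilde\theta)$, because

$$(\Sigma+\tilde D)^{-1}(\tilde z-\mu)=\tilde u+(\Sigma+\tilde D)^{-1}\{\tilde\mu-\mu+(\tilde\Sigma-\Sigma)\tilde u\}.$$

These bounds justify the uniform laws of large numbers, differentiations, and integrations by parts below.

At any root, $R=(\Sigma u)_N$ and $\mathbb E(ux^\top)=0$ imply that the coefficients of the normal responses equal their true values. So $R\sim \mathrm N(0,\Sigma^0_{NN})$, independently of $x$. For $j\in N$, write $\sigma_j=\Sigma e_j$. Then $R_j=\sigma_j^\top u$ and $A\sigma_j=e_j$, whence

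$$\mathbb E(uR_j)=U\sigma_j=e_j+\Lambda\sigma_j,\qquad \Sigma^0_{NN}=\Sigma_{NN}+\Sigma_{NP}\Lambda_{PP}\Sigma_{PN}. \tag{7}$$

**Three kinds of non-edges.** Let $N_0$ be the set of normal responses with no discrete neighbor. Each non-edge $\{j,k\}$ can be assigned to one of these kinds:

1. $j\in N_0$, with $k$ in the same component if $p=1$.
2. $j$ and $k$ are normal and lie in one component, which contains no Bernoulli response.
3. $p=1$, and $j$ and $k$ lie in different components.

Indeed, by (G1), a non-edge within a component that has no endpoint in $N_0$ joins two normal responses adjacent to every discrete response of the component. By (G2), none of those is Bernoulli. If $p>1$, then (G3) implies that each non-edge between components has an endpoint in $N_0$.

We evaluate everything at $\theta^*$. For each non-edge we show that $\Sigma^*_{jk}=0$ and find a direction $\eta_{jk}=(0,\Delta)$ such that

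$$H(\eta_{jk},\eta')=J(\eta_{jk},\eta')=\Delta'_{jk}\quad\text{for all }\eta'. \tag{8}$$

We also compute $V(\eta,\eta')=\mathbb E(s[\eta]s[\eta'])$ on these directions.

**Kind 1.** The column $\sigma_j^0=\Sigma^0e_j$ vanishes on $P$, so $R_j$ is independent of $(x,W_P,Y_P)$. Let $\partial$ denote differentiation in $Y_N$ along $\sigma^0_j$. Gaussian integration by parts gives $\mathbb E(R_jf)=\mathbb E(\partial f)$ for the functions $f(x,Y)$ used here. By (5) and $\Lambda\sigma_j^0=0$,

$$\mathbb E(uR_j)=(\mathbb EA)\sigma^0_j=U\sigma_j^0.$$

Comparison with (7) gives $\sigma_j=\sigma_j^0$, since $U$ is invertible. In particular, $\Sigma^*_{jk}=0$. It also follows that $\partial u=e_j$ and $\partial\hat w_P=0$, so $\partial A=0$.

Take $\Delta=\sigma_jv^\top+v\sigma_j^\top$ with $v=U^{-1}e_k$. Both $\Delta$ and $A\Delta A=e_j(Av)^\top+(Av)e_j^\top$ have zero diagonal on $P$. So $\eta_{jk}=(0,\Delta)$ is an allowed direction and (6) applies. By (2),

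$$H(\eta_{jk},\eta')=\mathbb E\{R_jv^\top A(\dot\mu'+\Delta'u)\}+\mathbb E\{(v^\top u)e_j^\top(\dot\mu'+\Delta'u)\}-v^\top(\mathbb EA)\Delta'e_j .$$

Integration by parts shows that the first and third terms cancel. The second equals $v^\top U\Delta'e_j=\Delta'_{jk}$, which proves (8).

The score is $s[\eta_{jk}]=R_jv^\top u-v_j$. For any $\eta'=(0,\Delta')$ we have $\mathbb Es[\eta']=0$ and $\partial s[\eta']=u^\top\Delta'e_j$. Another integration by parts gives

$$V(\eta_{jk},\eta')=v^\top U\Delta'e_j=H(\eta_{jk},\eta').$$

**Kind 2.** Since the root is separated, $\sigma_j$ and $\sigma_k$ vanish at the Bernoulli coordinates. By (7), $\mathbb E(uR_j)=e_j$ and $\Sigma^*_{ij}=\Sigma^0_{ij}$ for every $i\in N$, and likewise for $k$. In particular, $\Sigma^*_{jk}=0$.

Take $\Delta=\sigma_j\sigma_k^\top+\sigma_k\sigma_j^\top$. Then $A\Delta A=e_je_k^\top+e_ke_j^\top$, so (6) applies, and

$$H(\eta_{jk},\eta')=\mathbb E(R_je_k^\top\Delta'u+R_ke_j^\top\Delta'u)-\Delta'_{jk}=\Delta'_{jk}.$$

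The score is $R_jR_k$. For another pair $\{a,b\}$ of this kind, the formula for Gaussian fourth moments gives

$$V(\eta_{jk},\eta_{ab})=\Sigma^*_{ja}\Sigma^*_{kb}+\Sigma^*_{jb}\Sigma^*_{ka}=H(\eta_{jk},\eta_{ab}).$$

**Kind 3.** Here $\Sigma^*_{jk}=0$ by separation. The matrix $A$ is block diagonal, the pairs $(u_C,A_{CC})$ are independent across components, and $\mathbb Eu_C=0$. Let $\Delta$ have block $X$ in position $(C,C')$, block $X^\top$ in position $(C',C)$, and zeros elsewhere. Then (6) applies and $s[\eta]=u_C^\top Xu_{C'}$.

Abbreviate diagonal blocks by one subscript and write $\bar A=\mathbb EA$. Independence gives

$$\begin{aligned}H(\eta,\eta')&=\operatorname{tr}\{(U_CX\bar A_{C'}+\bar A_CXU_{C'}-\bar A_CX\bar A_{C'})\Delta'_{C'C}\}\\&=\operatorname{tr}\{(U_CXU_{C'}-\Lambda_CX\Lambda_{C'})\Delta'_{C'C}\}.\end{aligned}$$

Because $H$ is positive definite, the map $X\mapsto U_CXU_{C'}-\Lambda_CX\Lambda_{C'}$ is invertible. Hence directions satisfying (8) exist within this block.

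Their scores are uncorrelated with scores from within components and from other pairs of components, and

$$V(\eta,\eta)=\operatorname{tr}(U_CXU_{C'}X^\top).$$

Simultaneously diagonalizing $(U_C,\Lambda_C)$ and $(U_{C'},\Lambda_{C'})$ shows that the eigenvalues of $V$ relative to $H$ on this block are $1/(1-\rho_j\rho_k)$, for $j\in C$ and $k\in C'$.

**The limit.** We have shown that $\theta^*\in\Theta_G$. Let $\mathcal T_G$ be the space of directions in $\Theta_G$. By (8), the $\eta_{jk}$ form a basis of its $H$-orthogonal complement.

If $\eta'\in\mathcal T_G$ and $J(\cdot,\eta')$ vanishes on $\mathcal T_G$, then by (8) it vanishes everywhere, so $\eta'=0$. Thus the restricted estimating equations have a nonsingular Jacobian. The classical theory of estimating equations (van der Vaart, 1998, Section 5.6) gives consistent null fits, and any such sequence has $\tilde\theta_n-\theta^*=O_p(n^{-1/2})$.

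Let $\bar s_n$ be the average score. Then $\bar s_n(\tilde\theta_n)$ vanishes on $\mathcal T_G$. By (8), $J(\eta_{jk},\tilde\theta_n-\theta^*)=0$, so

$$\bar s_n(\tilde\theta_n)[\eta_{jk}]=\bar s_n(\theta^*)[\eta_{jk}]+o_p(n^{-1/2}).$$

For small $\epsilon$, the Hessian of $h_n(\cdot\mid\tilde\theta_n)/n$ is uniformly positive definite on the ball of radius $\epsilon$, with probability tending to one. A quadratic expansion therefore gives

$$T_n=\xi_n^\top Q^{-1}\xi_n+o_p(1),$$

where $\xi_n$ has entries $\sqrt n\,\bar s_n(\theta^*)[\eta_{jk}]$ and $Q$ is the matrix of $H$ on the $\eta_{jk}$. The vector $\xi_n$ is asymptotically normal with covariance given by $V$. We showed that $V=H$ on kinds 1 and 2, and that both forms separate these from kind 3. This proves (3) for $p=1$. For $p>1$ there is no third kind, so the limit is $\chi^2_d$.

Under (G3), at most one component has a nonzero $\rho_j$, so all weights in (3) equal one. Finally, a consistent global minimizer lies in the ball with probability tending to one. ∎

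### B. Rare events

Let $\mathbb E'$ denote expectation given $(x,Y_N)$, and define

$$m_k=\mathbb E'e^{W_k},\qquad \varrho=\|m\|+\|\nu\|,\qquad \varphi(a)=e^a-1-a,\qquad F(a)=e^a+\varphi(a).$$

Let $\iota_k$ indicate that response $k$ is Bernoulli, and let $\delta_{kl}$ be Kronecker's delta. Put $\pi_{kl}=(1-\delta_{kl}\iota_k)e^{S^0_{kl}}$. Sums in this section run over $P$.

**Lemma B.1.** *Uniformly for $\Sigma$ in a compact set and $k,l\in P$,*

$$\mathbb E'u_k=m_k-\nu_k-\nu_k\sum_i\{m_i(e^{S_{ki}}-1)-S_{ki}\nu_i\}-\iota_k(m_k^2e^{S^0_{kk}}-\nu_k^2)+O(\varrho^3), \tag{9}$$

$$\begin{aligned}\mathbb E'(u_ku_l-A_{kl}-\delta_{kl}u_k)={}&m_km_l\pi_{kl}-(m_k\nu_l+m_l\nu_k)e^{S_{kl}}\\&+\nu_k\nu_l(1+S_{kl}+\delta_{kl}\iota_k)+O(\varrho^3).\end{aligned} \tag{10}$$

*These expansions may be differentiated in $S$ and $\log\nu$.*

*If $k\ne l$ and $S_{kl}=S^0_{kl}=0$, the left side of (10) equals $(m_k-\nu_k)(m_l-\nu_l)$ plus a cubic form in $(m,\nu)$ plus $O(\varrho^4)$. At $\nu=m$ the cubic form is $\sum_{i\ne k,l}\tau_im_km_lm_i$, where, with $a=S_{ki}$ and $b=S_{li}$,*

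$$\tau_i=\varphi(a+b)-ab-\{e^{S^0_{ki}}(e^b-1)-be^a\}-\{e^{S^0_{li}}(e^a-1)-ae^b\}.$$

*If also $e^{S^0_{ki}}=F(a)$ and $e^{S^0_{li}}=F(b)$, then*

$$\tau_i=-a\varphi(b)-b\varphi(a)-3\varphi(a)\varphi(b). \tag{11}$$

*Proof.* For each value $y$ of $Y_P$, the implicit function theorem applied to (4) shows that $u_P$ and $A_{PP}$ are smooth in $(\nu,S)$, including at $\nu=0$. The conditional probability of $y$ is smooth in $m\ge0$. For $\varrho\le1$ and $j=2,3$, the outcomes with $\sum_ky_k>j$ contribute $O(\varrho^{j+1})$, by the bounds in Section A and the factorial moments of $Y_P$. For $\varrho>1$, the expectations are $O(\varrho^2)$ and the remainder bounds are immediate. The same reasoning applies to the derivatives. It remains to find the Taylor coefficients.

Write $q_k=y_k-u_k$. Iterating (4) gives

$$q_k=\nu_k\Big(1-\sum_iS_{ki}\nu_i\Big)-\iota_k\nu_k^2+O(\varrho^3)\ \text{ if }y=0,\qquad q_k=\nu_ke^{S_{ki}}+O(\varrho^2)\ \text{ if }y=e_i.$$

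For each fixed $y$, $A_{kl}=\delta_{kl}(q_k-\iota_kq_k^2)-S_{kl}q_kq_l+O(\varrho^3)$. Also,

$$\mathbb E'Y_k=m_k-\iota_km_k^2e^{S^0_{kk}}+O(\varrho^3),\qquad \mathbb E'(Y_kY_l-\delta_{kl}Y_k)=m_km_l\pi_{kl}+O(\varrho^3).$$

Substitution gives (9) and (10).

Now let $S_{kl}=S_{kl}^0=0$. Every monomial involves both indices $k$ and $l$, since $u_k=A_{kl}=0$ when $m_k=\nu_k=0$. The monomials involving no other index are those of $\mathbb E'u_k\,\mathbb E'u_l$ in the two-response model. Their cubic part vanishes at $\nu=m$.

For three distinct indices $k,l,i$, we may discard all terms of degree two or more in any one index. Then the responses are binary, products $y_j\nu_j$ are discarded, and

$$u_k=y_k-\nu_ke^{au_i},\qquad u_l=y_l-\nu_le^{bu_i},\qquad u_i=y_i-\nu_ie^{au_k+bu_l},\qquad A_{kl}=ab\,\nu_k\nu_l\nu_i.$$

Consequently,

$$\begin{aligned}u_ku_l={}&y_ky_l-y_k\nu_l\{1+y_i(e^b-1)-b\nu_ie^a\}-y_l\nu_k\{1+y_i(e^a-1)-a\nu_ie^b\}\\&+\nu_k\nu_l\{1+y_i(e^{a+b}-1)-(a+b)\nu_i\}.\end{aligned}$$

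Taking expectations gives $\tau_i$. Substituting $e^a=1+a+\varphi(a)$ and $F(a)=1+a+2\varphi(a)$, and similarly for $b$, gives (11). ∎

Define $\theta^0_\lambda$ by fixing $\Sigma^0$ and $\gamma\in\mathbb R^p$. Normal responses have coefficient vector zero, and each discrete response has coefficient vector $\gamma+(\log\lambda)e_1$. Expectations of monomials of degree $j$ in $m$ are then positive constants times $\lambda^j$.

**Lemma B.2.** *Let $\lambda\to0$.*

*(i) Uniformly over roots with $\Sigma$ in a compact set, $\Lambda=O(\lambda^2)$, $\Sigma_{NN}=\Sigma^0_{NN}+O(\lambda^2)$, and $\Gamma=\Gamma^0+O(\lambda)$. The coefficients of $\log\nu_k-\log m_k$, as a linear function of $(x,R)$, are $O(\lambda)$. Moreover,*

$$F(S_{kl})=e^{S^0_{kl}}+O(\lambda), \tag{12}$$

*except when $k=l$ is Bernoulli, in which case*

$$\Lambda_{kk}=\{1-F(S_{kk})+O(\lambda)\}\,\mathbb Em_k^2. \tag{13}$$

*(ii) Suppose $\Sigma^0$ is close enough to $I+\Psi$, and let $G'$ be any graph with $\theta^0_\lambda\in\Theta_{G'}$. For small $\lambda$, the population equations restricted to $\Theta_{G'}$ have a solution with nonsingular Jacobian. After $\log\lambda$ is subtracted from the discrete intercepts, this solution converges to a point of $\Theta_{G'}$ and is unique in a fixed neighborhood of that point. If $G'$ is complete, the solution is a regular root.*

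*Proof.* (i) Fix $\Sigma$ and the normal coefficients. By (5), $-\mathbb E(u_Px^\top)$ is the gradient of a strictly convex function of the discrete coefficients. Shift the intercepts by $\log\lambda$ and divide by $\lambda$. By (9), the gradient converges locally uniformly, and uniformly in $\Sigma$, to $\lambda^{-1}\mathbb E\{(\nu-m)x^\top\}$. The limit is the gradient of a strictly convex function whose minimizer, determined by $\mathbb E(\nu\mid x)=\mathbb E(m\mid x)$, is bounded uniformly in $\Sigma$. Hence the shifted coefficients of a root are bounded.

Since $\mathbb Eu=0$, (10) now gives $\Lambda=O(\lambda^2)$. By (7), $\Sigma_{NN}=\Sigma^0_{NN}+O(\lambda^2)$ and $\mathbb E(u_PR^\top)=O(\lambda^2)$. By (9),

$$\lambda^{-1}\mathbb E\{(m_k-\nu_k)(x^\top,R^\top)\}=O(\lambda).$$

The left side is the score of a correctly specified log-linear regression, whose information is uniformly positive definite on compact sets. This gives the bounds on the coefficients and on $\Gamma$. Replacing $\nu$ by $m$ in (10) costs $O(\lambda^3)$ in expectation, and yields (12) and (13).

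(ii) Put $\Phi=\mathbb E(u_Pu_P^\top-A_{PP})-\operatorname{diag}(\mathbb Eu_P)$. Use (4) and subtract multiples of the equations $\mathbb E(u_Px^\top)=0$. The restricted equations then set to zero the entries, corresponding to free parameters, of three groups:

1. $\Sigma_{NN}^{-1}\mathbb E(Rx^\top)$ and $\Sigma_{NN}^{-1}\{\mathbb E(RR^\top)-\Sigma_{NN}\}\Sigma_{NN}^{-1}+O(\lambda)$;
2. $\mathbb E(u_Px^\top)$ and $\mathbb E(u_PR^\top)\Sigma_{NN}^{-1}-\Phi\Gamma$;
3. $\Phi$.

Divide the groups by $1$, $\lambda$, and $\lambda^2$, respectively. By Lemma B.1, they converge locally uniformly, together with their derivatives, to a block triangular system.

The first limiting group consists of the Gaussian likelihood equations for the normal responses. The second consists of the log-linear score equations for the discrete coefficients and $\Sigma_{PN}$. These are solved by the true normal parameters, $\Sigma_{PN}=\Sigma^0_{PN}$, and $\nu=m$. Both diagonal Jacobian blocks are nonsingular, as they are information matrices up to sign and scaling.

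At that solution, the third group consists of positive multiples of $e^{S^0_{kl}}-F(S_{kl})$. The function $F$ has positive derivative on $(-\log2,\infty)$, with $F(0)=1$ and $F(1)>e$. So for $\Sigma^0$ near $I+\Psi$ there is a solution with off-diagonal entries near zero and Poisson variances in $(0,1)$. It lies in $\Theta_{G'}$, and its Jacobian is nonsingular. The inverse function theorem gives the claims for small $\lambda$.

For complete $G'$, it remains to check $U$ and $H$. Let

$$L=\begin{pmatrix}I&0\\ \Gamma&I\end{pmatrix},\qquad\text{so that}\qquad L^\top u=(\Sigma_{NN}^{-1}R,\,u_P),\qquad L^\top AL=\operatorname{diag}(\Sigma_{NN}^{-1},A_{PP}).$$

The eigenvalues of $\mathbb EA_{PP}$ are of exact order $\lambda$, and $\Lambda=O(\lambda^2)$. Hence $U$ is positive definite.

In (2), replace $(\dot\mu,\Delta)$ by $(L\dot\mu,L\Delta L^\top)$, allowing all symmetric $\Delta$. Put $X=\dot\mu+\Delta_{\cdot N}\Sigma_{NN}^{-1}R$. Then $H(\eta,\eta)$ is the sum of

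$$\mathbb E(X_N^\top\Sigma_{NN}^{-1}X_N)-\tfrac12\operatorname{tr}\{(\Sigma_{NN}^{-1}\Delta_{NN})^2\},\qquad \mathbb E(X_P^\top A_{PP}X_P),$$

$$\mathbb E\left[u_P^\top\Delta_{PP}A_{PP}\Delta_{PP}u_P-\tfrac12\operatorname{tr}\{(A_{PP}\Delta_{PP})^2\}\right],$$

and the remainder

$$2\mathbb E(X_N^\top\Sigma_{NN}^{-1}\Delta_{NP}u_P)+\operatorname{tr}(\Sigma_{NN}^{-1}\Delta_{NP}\Lambda_{PP}\Delta_{PN})+2\mathbb E(X_P^\top A_{PP}\Delta_{PP}u_P).$$

The three remainder terms have coefficients $O(\lambda)$, $O(\lambda^2)$, and $O(\lambda^2)$. They vanish in the limit after we scale $(\dot\mu_P,\Delta_{PN})$ by $\lambda^{-1/2}$ and $\Delta_{PP}$ by $\lambda^{-1}$. The main terms converge to the Gaussian information, the log-linear information, and

$$\sum_{k,l}\lambda^{-2}\,\mathbb E(m_km_l)\,(e^{S_{kl}}-\tfrac12)\,\Delta_{kl}^2,$$

with $S$ at its limit. All three are positive definite, since $S_{kl}>-\log2$. ∎

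*Proof of Lemma 2.1.* Combine roots from the separate components into a block diagonal parameter. For components $C\ne C'$, we have $A_{CC'}=0$, and $u_C$ and $u_{C'}$ are independent given $x$. At least one of them has conditional mean zero, because either $p=1$ or one component is entirely normal. So the remaining equations hold.

Take $\Sigma^0=I+\Psi$ and $\lambda$ small. Apply Lemma B.2(ii), with the complete graph, to each component and to all responses together. By local uniqueness, the combined root is the regular one, and its Poisson variances are below one. The implicit function theorem in each component, together with continuity, extends both properties to a neighborhood of $\theta^0_\lambda$ in $\Theta_G$. ∎

### C. Proof of Theorem 3.2

**Part (a).** We use $\theta^0_\lambda$ with $\Sigma^0=I+\Psi+tM$. Here $t>0$ is small and fixed, and $M$ is the adjacency matrix of a subgraph of $G$ chosen below. We take $\gamma=0$ except in Case 5.

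We claim that, for small $\lambda$, no root lies in $\Theta_G$ with $\Sigma\in\mathcal K$. Suppose instead that such roots exist along a sequence $\lambda\to0$, and pass to a subsequence on which $\Sigma$ converges.

We first record a consequence of (12). If $M$ has no edge between $N$ and $P$, then

$$\lim S_{kl}\ge0,\quad\text{with equality if and only if }M_{kl}=0\qquad(k\ne l). \tag{14}$$

Indeed, the limiting diagonal entries of $S$ are at most one, so $|\lim S_{kl}|\le1$. By convexity and $F(-1)=2/e$, we have $F<1$ on $[-1,0)$. Since $F(\lim S_{kl})=e^{tM_{kl}}\ge1$, (14) follows.

*Case 1: (G2) fails.* Let the Bernoulli response $k$ have nonadjacent normal neighbors $i$ and $j$, and let $M$ have edges $ik$ and $jk$. By (7) and (13),

$$0=\sum_{l\in P}\Sigma_{il}\Lambda_{ll}\Sigma_{lj}=t^2\{1-F(S_{kk})\}\,\mathbb Em_k^2+o(\lambda^2).$$

This is impossible, since $\lim S_{kk}>0$ and $F>1$ on $(0,\infty)$.

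Suppose next that (G1) fails. Along a path between two offending responses, some two consecutive discrete responses $k$ and $l$ have different closed neighborhoods. Either they are nonadjacent and joined by a path with normal interior, or they are adjacent. In the latter event, after relabeling, some third response $j$ is adjacent to $l$ but not to $k$. This gives Cases 2–4.

*Case 2: $k$ and $l$ are nonadjacent.* Let $M$ consist of the path joining them. Then $K^0_{kl}$ is $t^2$ times a corner entry of the inverse of a tridiagonal matrix with nonzero off-diagonal entries. Hence $S^0_{kl}=-K^0_{kl}\ne0$. Since $\Sigma_{kl}=0$, Lemma B.2(i) gives $S_{kl}=-K_{kl}\to S^0_{kl}$. Then (12) says $\varphi(S^0_{kl})=0$, a contradiction.

*Case 3: $k$ and $l$ are adjacent and $j$ is normal.* Let $M$ have edges $jl$ and $lk$. Since $\Sigma_{kj}=0$, (7) gives $\mathbb E(u_kR_j)=0$. Here $m_k$ depends only on $x$. Gaussian integration by parts gives

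$$\mathbb E(\nu_kR_j)=(\Gamma\Sigma^0_{NN})_{kj}\,\mathbb E\nu_k=O(\lambda^3),\qquad \mathbb E(m_km_iR_j)=\Sigma^0_{ij}\,\mathbb E(m_km_i).$$

Multiply (9) by $R_j$, take expectations, and replace $\nu$ by $m$ in the quadratic terms. This gives

$$0=-t\,\varphi(S_{kl})\,\mathbb E(m_km_l)+O(\lambda^3).$$

But $F(S_{kl})\to e^t\ne1$, so $\lim\varphi(S_{kl})>0$, a contradiction.

*Case 4: $k$ and $l$ are adjacent and $j$ is discrete.* Use the same $M$. Now $\Gamma=O(\lambda)$, so $S_{jk}=-K_{jk}=O(\lambda^2)$. Replacing $S_{jk}$ by zero changes the expectation of (10) for the pair $(j,k)$ by $O(\lambda^4)$. Also, $\mathbb E\{(m_j-\nu_j)(m_k-\nu_k)\}=O(\lambda^4)$.

By (12) and (14), $S_{jl}$ and $S_{kl}$ tend to a common limit $a>0$, while $S_{ji}$ and $S_{ki}$ tend to zero for other discrete $i$. The cubic expansion and (11) give

$$0=\mathbb E(u_ju_k-A_{jk})=-\{2a\varphi(a)+3\varphi(a)^2\}\,\mathbb E(m_jm_km_l)+o(\lambda^3),$$

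again a contradiction.

*Case 5: the design is unsaturated, and discrete responses $k$ and $l$ lie in different components.* Take $M=0$. Choose $\gamma$ so that $e^{\gamma^\top x}$ is not almost surely linear in $x$. This is possible because, for $p+1$ distinct support points $x_0,\dots,x_p$, the functions $\gamma\mapsto e^{\gamma^\top x_i}$ are linearly independent.

All discrete responses now have the same $m_k=m(x)$. By Lemma B.2(i), $\mathbb E(\nu_k\mid x)=m(x)e^{b_k^\top x}$ with $b_k=O(\lambda)$. By (9) and (14), uniformly in $x$,

$$\mathbb E(u_k\mid x)=-m(x)\,b_k^\top x-\kappa_km(x)^2+o(\lambda^2),\qquad \kappa_k=\lim\varphi(S_{kk})+\iota_k(e-1)>0.$$

Let $\Pi m$ be the least squares projection of $m(x)$ onto linear functions of $x$, with weight $m(x)$. The equation $\mathbb E(u_kx)=0$ forces

$$\mathbb E(u_k\mid x)=-\kappa_km(m-\Pi m)+o(\lambda^2),$$

and the same holds for $l$. Since the root is in $\Theta_G$, we have $A_{kl}=0$, and $u_k$ and $u_l$ are independent given $x$. Therefore

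$$0=\mathbb E(u_ku_l)=\kappa_k\kappa_l\,\mathbb E\{m^2(m-\Pi m)^2\}+o(\lambda^4).$$

The expectation on the right is a positive constant times $\lambda^4$. This contradiction completes the proof of the claim.

Now fix a small $\lambda$. By the claim and continuity, $\|\mathbb Es(\theta)\|$ is bounded away from zero on $\mathcal C$. By the uniform law of large numbers, so is the norm of the gradient of $h_n(\cdot\mid\tilde\theta)/n$ at $\tilde\theta$, uniformly for $\tilde\theta\in\mathcal C$, with probability tending to one. The Hessians are uniformly bounded on a neighborhood of $\mathcal C$, again with probability tending to one. A gradient step of small fixed length therefore lowers $h_n$ by at least $cn$.

Finally, Lemma B.2(ii) with $G'=G$ gives a solution of the restricted population equations with nonsingular Jacobian. Its covariance matrix stays in a fixed compact set as $\lambda\to0$. As in Section A, there are null fits converging to that solution. Taking $\mathcal C$ to be a small compact neighborhood of it in $\Theta_G$ proves the last assertion.

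**Part (b).** Take $\Sigma^0=I+\Psi$, $\gamma=0$, and $\lambda$ small. As in the proof of Lemma 2.1, combining the univariate roots gives a regular root with diagonal $\Sigma^*$. All Bernoulli responses then have the same $\rho_k=\Lambda_{kk}/U_{kk}=\rho$, and all other $\rho_j$ are zero. By (13), $\rho\ne0$ and $\rho=O(\lambda)$. Each pair of Bernoulli responses in different components therefore has weight $1/(1-\rho^2)>1$ in (3), and all other weights equal one. ∎

## References

Breslow, N. E. and Clayton, D. G. (1993). Approximate inference in generalized linear mixed models. *Journal of the American Statistical Association*, 88:9–25.

Breslow, N. E. and Lin, X. (1995). Bias correction in generalised linear mixed models with a single component of dispersion. *Biometrika*, 82:81–91.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, pages 97–114. Wadsworth.

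Chen, S. T., Xiao, L., and Staicu, A.-M. (2019). An approximate restricted likelihood ratio test for variance components in generalized linear mixed models. arXiv:1906.03320.

Cox, D. R. and Wermuth, N. (1993). Linear dependencies represented by chain graphs. *Statistical Science*, 8:204–218.

Ekvall, K. O. and Molstad, A. J. (2022). Mixed-type multivariate response regression with covariance estimation. arXiv:2101.08436.

Foutz, R. V. and Srivastava, R. C. (1977). The performance of the likelihood ratio test when the model is incorrect. *Annals of Statistics*, 5:1183–1194.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika*, 69:19–27.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Annals of Statistics*, 17:1009–1052.

Ning, X., Hui, F. K. C., and Welsh, A. H. (2024). Asymptotic results for penalized quasi-likelihood estimation in generalized linear mixed models. arXiv:2405.01026.

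SAS Institute. *SAS/STAT User's Guide*: The GLIMMIX procedure, COVTEST statement.

Schall, R. (1991). Estimation in generalized linear models with random effects. *Biometrika*, 78:719–727.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vonesh, E. F., Wang, H., Nie, L., and Majumdar, D. (2002). Conditional second-order generalized estimating equations for generalized linear and nonlinear mixed-effects models. *Journal of the American Statistical Association*, 97:271–283.
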